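# Beyond Linear, Short of Quadratic: The Speedup of MIS in the $k$-Machine Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much $k$ machines can speed up the computation of a *maximal independent set (MIS)* of an $n$-vertex graph. In the $k$-machine model, the known worst-case bounds are $\tilde O(n/k)$ and $\tilde\Omega(n/k^2)$ rounds (Klauck et al., SODA 2015; Konrad et al., DISC 2019). We show that neither is tight.

For $k=n^\delta$, we give a randomized algorithm that runs in $\tilde O(1+n/k^{1+\eta})$ rounds, where $\eta=\Theta(\delta^2/\log^2(2/\delta))$. This is a polynomial improvement for every constant $0<\delta<1$. For $\log^{12}n\le k\le\sqrt n/\log n$, we prove that every algorithm with success probability at least $2/3$ needs $\tilde\Omega(n/k^{31/16})$ rounds, under the usual convention that each machine outputs the status of its own vertices.

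The upper bound comes from an algebraic simulation of beeping algorithms. The lower bound combines information theory, polynomial extrapolation and a potential argument.

# 1 Introduction

A basic question about large-scale graph processing is how the running time falls as machines are added. A network of $k$ machines has about $k^2$ links, so one may hope for a quadratic speedup. Connectivity and minimum spanning tree (MST) achieve it: both can be solved in $\tilde O(n/k^2)$ rounds [15].

For MIS, Konrad, Pemmaraju, Riaz and Robinson [11] gave an $\tilde O(\min\{n/k,\,m/k^2\})$-round algorithm for $m$-edge graphs and an $\tilde\Omega(n/k^2)$ lower bound. They left the gap as their first open question. To our knowledge, neither bound has been improved since. We improve both by polynomial factors, although we do not close the gap.

**The $k$-machine model**

In the model of Klauck et al. [9], machines $1,\dots,k$, with $2\le k\le n$, communicate in synchronous rounds. In each round, each machine can send $B$ bits to each other machine, where $\log n\le B\le\operatorname{polylog}n$. Local computation is free.

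Vertices have $O(\log n)$-bit IDs and are assigned to machines independently and uniformly at random. Machine $x$ knows its vertex set $V_x$, the edges incident to $V_x$, and the machines hosting their other endpoints. It must output which vertices of $V_x$ belong to the MIS.

The notations $\tilde O$ and $\tilde\Omega$ suppress factors polylogarithmic in $n$, and *whp* means with probability $1-O(1/n)$.

## 1.1 Main Contributions

**A faster MIS algorithm.** For $k=n^\delta$, we simulate any round of a beeping algorithm whp in $\tilde O(1+n/k^{1+\eta})$ rounds, where $\eta=c\,\delta^2/\log^2(2/\delta)$ for a small absolute constant $c>0$ (Theorem 1). Unlike the simulation in [11], the cost does not grow with the number of messages. The same bound follows for MIS (Theorem 4). It beats the bound of [11] polynomially when $0<\delta<1$ is constant and $m\ge nk$.

**A stronger MIS lower bound.** For $\log^{12}n\le k\le\sqrt n/\log n$, randomized MIS algorithms with success probability $2/3$ need $\tilde\Omega(n/k^{31/16})$ rounds (Theorem 5). For $k=n^\delta$ with constant $0<\delta<1/2$, MIS is therefore polynomially harder than connectivity and MST. If also $\delta\le1/3$, it is polynomially harder than the 2-ruling set problem, which takes $\tilde O(n/k^2)$ rounds [11]. That separation was left open in [11].

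Splitting the machines between two parties, as in [11], cannot prove such a bound. The smaller party can simply announce an MIS of its own vertices, at a cost of $\tilde O(n/k^2)$ bits per link across the cut.

## 1.2 Related Work

Pai et al. [14] proved that comparison-based MIS algorithms need $\Omega(n^2)$ messages in the KT1 CONGEST model. In that model, $(\Delta+1)$-coloring needs only $\tilde O(n)$ bits given shared randomness [7]. Assadi et al. [2, 3] proved MIS lower bounds for blackboard protocols with few rounds. With more rounds, $\tilde O(n)$ blackboard bits suffice [12], so our lower bound must use the fact that links are point-to-point.

Our proofs use several earlier ideas.

- Lemma 2 uses the polynomial encoding from private information retrieval [4, 21]. Its cancellation step was suggested by the regenerating codes of Ye and Barg [22].
- Decompositions like that of Lemma 3 were studied by Valiant [20] and by Pudlák, Rödl and Sgall [16]. Our proof combines Beneš networks [5] with the interpolation technique of Alman and Williams [1]; see also [6].
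- The greedy step in Theorem 1 follows the container idea of Kleitman and Winston [10].
- The lower bound adapts the spectral approach to disjointness of Razborov [18] and Sherstov [19]. It also uses correlation rounding [17].

**Remark:** Lemmas 6–9 are proved in Appendix A. We assume throughout that $n$ is sufficiently large.

# 2 Upper and Lower Bounds for MIS

## 2.1 An $\tilde O(1+n/k^{1+\eta})$ upper bound for $k$-machine MIS

In a round of a *beeping algorithm*, some vertices beep, and every vertex learns whether at least one of its neighbors did.

▶ **Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $k=n^\delta$ and $\eta=c\,\delta^2/\log^2(2/\delta)$. Any beeping algorithm with $T\le\operatorname{poly}(n)$ rounds can be simulated whp in $\tilde O(T(1+n/k^{1+\eta}))$ rounds of the $k$-machine model.*

We work over a prime field $\mathbb F$ whose size is $\Theta(n)$ and exceeds $2^{15}n$. A *word* has $O(\log n)$ bits, and $H_2$ is the binary entropy function. We use Lenzen's routing theorem [13]: if each machine sends and receives $O(k)$ words, then all of them can be delivered in $O(1)$ rounds.

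The saving comes from the fact that each edge is known to the hosts of both endpoints. A *shared product* consists of $A\in\mathbb F^{k\times k}$ and $v\in\mathbb F^k$, where $A_{xy}$ is known to both $x$ and $y$, and $v_y$ is known to $y$. Each machine $x$ must learn $(Av)_x$.

▶ **Lemma 2.** *Any $r$ shared products can be computed in $O(1+r/k^{0.08})$ rounds.*

**Proof.** It suffices to handle $r=\lfloor k^{0.08}\rfloor$ products in $O(1)$ rounds. We first rewrite a single product.

Let $j$ be the least integer with $2^{15j}\ge k$. Identify the rows with distinct points of $\{\pm1\}^{15j}$, and treat unused points as zero rows. Give each point $z$ its own field element $\phi_z$. Split the columns into blocks of size $\binom{15j}{5j}$, the last possibly smaller. Within a block, give the columns $y$ distinct sets $S_y$ of $5j$ coordinates. For a block $J$, define
$$\beta_J(w)=\sum_{y\in J}v_y\chi_y(w),\qquad\text{where }\chi_y(w)=\prod_{l\in S_y}w_l.$$

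Fix a row $i$ and a column $y\in J$. Let $Q=Q(i,y)$ be the subcube through $i$ whose free coordinates are $S_y$. Every other set in the block misses an element of $S_y$, so
$$v_y=\sum_{w\in Q}c_{y,w},\qquad\text{where } c_{y,w}=2^{-5j}\chi_y(w)\beta_J(w).$$

Call two points *far* if their Hamming distance exceeds $4j$. Each $w\in Q$ is far from exactly $g=\sum_{e<j}\binom{5j}{e}$ points of $Q$. Let $P_{i,y,w}$ be the polynomial of degree less than $g$ whose value at $\phi_z$ is $\mathbf 1_{z=i}$ for each of these $g$ points $z$. Then
$$(Av)_i=\sum_y\sum_{w,z\in Q(i,y)}c_{y,w}P_{i,y,w}(\phi_z)A_{zy}
+\sum_y\sum_{w,z\in Q(i,y)}c_{y,w}\big(\mathbf 1_{z=i}-P_{i,y,w}(\phi_z)\big)A_{zy}.\tag{1}$$

In the first sum, the contribution of column $y$ to all rows is determined by $v$ and the *power sums* $\sum_{z\in Q}\phi_z^eA_{zy}$. Here $0\le e<g$, and $Q$ ranges over the $2^{10j}$ subcubes with free coordinates $S_y$. Machine $y$ knows these power sums, and their number is $O(k^{2/3+H_2(1/5)/3})$.

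In the second sum, all terms with $z$ far from $w$ vanish. The owner of row $z$ can therefore compute its total contribution to each row $i$ from the values $\beta_J(w)$ with $w$ within distance $4j$ of $z$. Over all blocks, there are $O(k^{1-H_2(1/3)+H_2(4/15)}\log k)$ such values. Row $z$ contributes only to the $O(k^{H_2(1/3)})$ rows within distance $5j$ of it.

Since $H_2(1/5)<0.722$, $H_2(4/15)<0.837$ and $0.918<H_2(1/3)<0.919$, all three counts are $O(k^{0.92})$.

Now split the machines into $\lfloor k/r\rfloor$ groups of size $O(r)$. Assign a different machine as *helper* to each pair of a product and a group. Run these steps for all products in parallel.

1. Each machine $y$ sends $v_y$ to all helpers of the product, and sends its power sums to the helper of its group.
2. Each helper, which now knows $v$, sends the members of its group the values $\beta_J(w)$ that they need.
3. Each helper sends every row its group's contribution to the first sum in (1). Each row owner sends its contributions to the second sum.

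In each step, every machine sends and receives $O(k+rk^{0.92})=O(k)$ words. ◀

A machine hosts many vertices, so two machines share a whole matrix rather than one entry. The next lemma lets us move most of that matrix onto a few positions that are the same for all pairs of machines. For $\Gamma\subseteq\{0,1\}^L$, call a matrix indexed by $\{0,1\}^L$ *$\Gamma$-supported* if its entry $(\alpha,\alpha')$ is zero whenever $\alpha\oplus\alpha'\notin\Gamma$.

▶ **Lemma 3.** *Let $1\le s<|\mathbb F|$ and $t\ge2$ be integers, and let $N=2^L$ with $L\le st$. There is a set $\Gamma$ of size at most $4^s$ such that every $N\times N$ permutation matrix is the sum of a $\Gamma$-supported matrix and a matrix of rank at most $8tN\exp(-\Omega(s/(t\log t)^2))$.*

**Proof.** If $L\le s$, take $\Gamma=\{0,1\}^L$. Otherwise, split the $L$ bits into at most $t$ *digits*. The first digit has $s$ bits and the others have at most $s$. Choose $\gamma<1/2$ with $H_2(\gamma)=1/t$, so that $\gamma=\Omega(1/(t\log t))$. Let $\Gamma$ consist of the strings with at most $\gamma s$ ones in each digit other than the first. Then $|\Gamma|\le2^{s+tsH_2(\gamma)}=4^s$.

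Every permutation is a product of permutations that each change one digit, in a fixed order that uses each digit at most twice. To see this, write the domain as $\Sigma\times Y$, where $\Sigma$ is one digit. For each point, draw an edge from its $Y$-part to the $Y$-part of its image. This gives a $|\Sigma|$-regular bipartite multigraph, which has a proper edge coloring by $\Sigma$. First change the digit of each point to its color. Then permute $Y$ separately for each color, by induction. Finally set the digit to its target value.

A factor that changes digit $i>1$ can be written as $XPX$. Here $X$ exchanges the $s'\le s$ bits of digit $i$ with bits of the first digit, and the permutation $P$ changes only the first digit. Write $X=X_1\cdots X_{s'}$, where the $X_l$ exchange disjoint pairs of bits, and let $C=\sum_l(I-X_l)/2$.

On its two bits, $(I-X_l)/2$ is a projection of rank one in dimension four. In a product eigenbasis, the eigenvalue $w$ of $C$ on a random basis vector therefore has distribution $\mathrm{Bin}(s',1/4)$. The corresponding eigenvalue of $X$ is $(-1)^w$. Let $q$ be a polynomial of degree at most $\gamma s/4$ with $q(w)=(-1)^w$ for all integers $0\le w\le s'$ satisfying $|w-s'/4|\le\gamma s/8$. Hoeffding's inequality gives
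$$\operatorname{rank}(X-q(C))\le2Ne^{-\gamma^2s/32}.$$

Replace each of the at most $4t$ factors $X$ by its $q(C)$. Each replacement changes the whole product by a matrix of at most this rank. The matrix $q(C)$ is a linear combination of products of at most $\gamma s/4$ exchanges. Each digit other than the first is affected by at most four such matrices, so the new product is $\Gamma$-supported. ◀

**Proof of Theorem 1.** Consider one beeping round. If $k<2^{50}$, broadcasting the beeping vertices is fast enough. Otherwise, let $N$ be the least power of two that is at least $8\max_x|V_x|$. Whp $N=\tilde O(n/k)$.

Apply Lemma 3 with $s=\lfloor0.02\log k\rfloor$ and $t=\lceil\log(16n)/s\rceil=\Theta(1/\delta)$. Then $|\Gamma|\le k^{0.04}$. For small enough $c$, the rank bound is $\tilde O(N/k^{3\eta})$ and $\eta\le0.04$. Put $\kappa=\lceil k^\eta\rceil$.

*Step 1: sparsify.* For each ordered pair $(x,y)$, all vertices of $V_x$ start *uncovered*. While some beeping vertex of $V_y$ has at least $\kappa$ uncovered neighbors in $V_x$, machine $y$ sends its ID to $x$, and those neighbors become covered. At most $N/\kappa$ IDs are sent.

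Now *retain* each edge $uv$ for which $u\in V_x$ is uncovered and $v\in V_y$ has fewer than $\kappa$ uncovered neighbors in $V_x$. Both machines know the retained edges, and there are at most $\kappa N$ of them. A vertex of $V_x$ has a beeping neighbor in $V_y$ exactly when it is covered or has a retained edge to one.

*Step 2: hash.* Machine 1 broadcasts a pairwise independent hash function $h$ from IDs to $\{0,1\}^{\log N}$. Call a vertex *alone* if no other vertex on its machine has the same hash value. Let $E_{xy}[\alpha,\alpha']$ count the retained edges $uv$ of the pair $(x,y)$ with $h(u)=\alpha$ and $h(v)=\alpha'$. Let $b_y$ be the indicator vector of the hash values of the beeping vertices of $V_y$ that are alone.

If $u\in V_x$ is alone, entry $h(u)$ of $\sum_yE_{xy}b_y$ counts its retained edges to beeping vertices that are alone. This count is less than $|\mathbb F|$. Both endpoints of an edge are alone with probability at least $3/4$. Computing these sums for $O(\log n)$ independent hash functions therefore completes the round, except with probability $n^{-C}$ for any desired constant $C$.

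*Step 3: multiply.* At most $2N/\kappa$ rows and columns of $E_{xy}$ have sum greater than $\kappa^2$. Zeroing them subtracts a matrix of rank at most $2N/\kappa$. By König's edge-coloring theorem, what remains is a sum of $\kappa^2$ permutation matrices, each with some rows zeroed. Lemma 3 now gives
$$E_{xy}=W_{xy}+U_{xy}U'_{xy},$$
where $W_{xy}$ is $\Gamma$-supported and $U'_{xy}$ has $\tilde O(N/k^\eta)$ rows. Both machines compute the same decomposition.

Machine $y$ sends $U'_{xy}b_y$ directly to $x$. The rest of the sum is
$$\Big(\sum_yW_{xy}b_y\Big)[\alpha]=\sum_{e\in\Gamma}\ \sum_yW_{xy}[\alpha,\alpha\oplus e]\;b_y[\alpha\oplus e].$$
For each $(\alpha,e)$, the inner sums form one shared product. By Lemma 2, all $N|\Gamma|$ of them take $O(1+N/k^{0.04})$ rounds. Each step thus costs $\tilde O(1+N/k^\eta)$ rounds. ◀

The beeping algorithm of Jeavons, Scott and Xu [8] computes an MIS in $O(\log n)$ rounds whp. Simulating it gives our upper bound.

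▶ **Theorem 4.** *With $\eta$ as in Theorem 1, an MIS can be computed whp in $\tilde O(1+n/k^{1+\eta})$ rounds in the $k$-machine model.*

## 2.2 An $\tilde\Omega(n/k^{31/16})$ lower bound for $k$-machine MIS

▶ **Theorem 5.** *Let $\log^{12}n\le k\le\sqrt n/\log n$. Suppose that a $T$-round algorithm computes an MIS of every $n$-vertex graph with probability at least $2/3$, taken over the partition and its coins, which may be shared. Then*
$$T=\Omega\left(\frac{n}{B\,k^{31/16}\log^{1/4}n}\right).$$

The hard graph contains *noise* edges and a few *decoy* edges, and every MIS is a large set that avoids the decoys. We can *switch* a pair of machines by changing the noise between them so that it conceals their decoys. If almost all pairs are switched, no protocol can find such a set, except with probability $e^{-\Omega(n)}$. We show that for a fast algorithm, suitably perturbed, there is always another pair that can be switched at little cost. This gives a contradiction.

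We use the parameters
$$\ell=\frac nk,\quad \sigma=\frac n{k^2},\quad d=\frac{k^{1/4}}{\log n},\quad D=10^{-5}k,\quad\lambda=\frac dD,\quad\tau=\frac{64000}d,\quad\epsilon=10^{-10}.$$
Note that $d,\sigma\ge\log^2n$. Entropies are in nats, and $\ln^+t=\max\{0,\ln t\}$.

### 2.2.1 A 2-Party Estimate

Give each vertex $u$ an independent *label* $a_u$, equal to $1$ with probability $1/4$ and to $-1/3$ otherwise. Labels have mean $0$ and variance $1/3$. We write $\pi$ for their product law.

Let $M$ be a matching between disjoint vertex sets $U$ and $U'$. For $E\subseteq M$, $0<q<1$ and $\theta\in\mathbb C$, define
$$\mu_{q,\theta}(E)=\prod_{uv\in E}q(1-\theta a_ua_v)\prod_{uv\in M\setminus E}\big(1-q(1-\theta a_ua_v)\big).$$
For $q\le1/2$ and $\theta\in[0,1]$, this is a probability distribution. For $\theta=0$, it does not depend on the labels. For real functions $f,g$ on the subsets of $M$, let
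$$\langle f,g\rangle_{q,\theta}=\sum_E\mu_{q,\theta}(E)f(E)g(E),$$
which is a polynomial in $\theta$. Call $f$ *$q$-normalized* if $\sum_E\mu_{q,0}(E)f(E)^4\le1$.

The first lemma says that two independent parties cannot make this polynomial large, even at complex points.

▶ **Lemma 6.** *Let $f,g$ be random $q$-normalized functions such that $(f,a_U)$ and $(g,a_{U'})$ are independent and the labels have law $\pi$. If $|\theta|\le2$ and $s$ is a positive even integer with $sq\le1/10$, then*
$$\mathbf E\,|\langle f,g\rangle_{q,\theta}|^s\le\exp(O(s^2q^2|M|)).$$

The second lemma uses such a bound to compare $\theta=1$ with smaller values.

▶ **Lemma 7.** *There are probability measures $\nu$ on $[0,1-\tau]$ and $\nu'$ on $\{|\theta|\le2\}$, and a number $0<\rho=O(1/\sqrt d)$, such that every polynomial $N$ satisfies*
$$\ln|N(1)|\le(1-\rho)\int\ln|N|\,d\nu+\rho\int\ln|N|\,d\nu'.$$

### 2.2.2 The Lower Bound Graph

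Draw the labels and an independent *base graph* $\mathcal H\sim G(n,D/n)$. Each base edge $uv$ receives a *decoy mark* with probability $1/D$ and a *noise mark* with probability $\lambda(1-a_ua_v)$, all independently. A base edge is *present* if it has at least one mark.

Split the vertices into fixed groups of size $\lceil100d\rceil$, the last possibly smaller. The input graph consists of the present edges and a clique on the negatively labeled vertices of each group. This graph is independent of the partition. The machines are not given the labels or the marks.

A base edge between $V_x$ and $V_y$, with $x\ne y$, is *clean* if it shares no endpoint with another base edge between these two sets. The clean edges between $V_x$ and $V_y$ form a matching $M_{xy}$. Let $G_{xy}\subseteq M_{xy}$ be its set of present edges.

▶ **Lemma 8.** *For an algorithm as in Theorem 5, we can fix the coins, the partition and $\mathcal H$ so that the following hold.*

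1. *Every $|V_x|\le2\ell$, and $\mathcal H$ has at most $nD$ edges.*
2. *Every set of at least $n/20$ vertices spans at least $nD/2000$ clean edges.*
3. *There is a set $\mathcal A$ of labelings with $\pi(\mathcal A)\ge1/4$ such that, for each $a\in\mathcal A$, with probability at least $1/4$ the output has at least $n/20$ vertices and spans no decoy.*

We fix these choices from now on. Given the labels, $G_{xy}$ has law $\mu_{\lambda^*,\theta^*}$, where
$$\lambda^*=\tfrac1D+\big(1-\tfrac1D\big)\lambda\in[\lambda,2\lambda],\qquad\theta^*=\big(1-\tfrac1D\big)\lambda/\lambda^*\in[0,1].$$
Write $\mu^*=\mu_{\lambda^*,0}$.

### 2.2.3 Extension to the $k$-Machine Model

Encode all messages, including silence, with the same number $O(B)$ of bits. The *transcript* $\Pi$ lists all messages and outputs. Its part $\Pi_x$ lists what $x$ sends, receives and outputs. Each $\Pi_x$ has at most $b$ bits, where $\ell\le b=O(\ell+kBT)$. We will prove that $b=\Omega(\ell d^{1/4})$, so we may assume $b\le\ell d$. Extend each machine's program arbitrarily to all inputs and incoming messages.

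**Perturbed executions.** Fix a labeling $a$, a set $R$ of *removed* machines and a set $S$ of *switched* unordered pairs of machines. A pair of distinct machines is *live* if neither is removed. It is *free* if it is live and not switched.

For each switched pair, draw an independent $\theta\sim\nu$, and draw the noise marks on its matching from $\mu_{\lambda,\theta}$. Draw all other marks as before. Let $\omega$ denote all the marks. Removed machines send and output uniformly random bits. Every other machine $x$ privately alters its input as follows, and then runs its program.

1. For each $y\in R$, it replaces $G_{xy}$ by an independent sample with the same law given $a$ and $S$.
2. Then, independently for each $y\ne x$, with probability $1/2$ it replaces $G_{xy}$ by a sample from $\mu^*$.

The private choices are independent across machines. Hence the probability of $\Pi$ given $\omega$ factors as $\prod_xp_x$, where $p_x$ is the probability that $x$ behaves as in $\Pi_x$ when it receives the messages listed there. For $x\in R$, the factor $p_x$ is a constant that is at least $2^{-b}$.

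For a live pair $\{x,y\}$, regard $p_x$ as a function of $G_{xy}$ with everything else fixed. Define
$$m_{xy}=\mathbf E_{G'\sim\mu^*}\,p_x(G'),\qquad u_{xy}=\Pr_{G'}[p_x(G')\ge p_x(G_{xy})],$$
where, in the definition of $u_{xy}$, the set $G'$ has the law of $G_{xy}$ given $a$ and $S$. The second alteration guarantees that
$$p_x(G')\ge m_{xy}/2\quad\text{for all }G'.\tag{2}$$

The execution *accepts* if the output set has at least $n/20$ vertices and spans no decoy in the matching of any live pair.

▶ **Lemma 9.** *If all but at most $4\epsilon k^2$ pairs are both live and switched, then the acceptance probability is at most $2e^{-n/8000}$.*

**The potential.** Put $\xi=\epsilon n/(kb)\le\epsilon$, and define
$$\Phi_a(R,S)=\mathbf E_\omega\sum_\Pi\mathbf 1_{\rm accept}\prod_xp_x^{1-\xi}.\tag{3}$$
There are at most $2^{kb}$ transcripts, so Hölder's inequality gives
$$\Pr[\text{accept}]\le\Phi_a(R,S)\le e^{\epsilon n}\Pr[\text{accept}]^{1-\xi}.\tag{4}$$
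For each $a\in\mathcal A$, fix a pair $(R,S)$ that maximizes
$$\ln\Phi_a(R,S)-\ell|R|+\epsilon\sigma|S|.\tag{5}$$
Write $\Phi$ for the potential at this maximizer. Let $P_a$ be the distribution on $(\omega,\Pi)$ obtained by dividing the terms of (3) by $\Phi$.

▶ **Lemma 10.** *For each $a\in\mathcal A$, we have $\Phi\ge e^{-2\epsilon n}$, and at least $\epsilon k^2$ pairs are free. Moreover, every $y\notin R$ satisfies*
$$\sum_{x\notin R\cup\{y\}}\mathbf E_{P_a}\ln(1/u_{xy})=O(kb^2/n).$$

**Proof.** When $R=S=\emptyset$, no input is altered with probability at least $2^{-k^2}$. Lemma 8 therefore gives $\Phi_a(\emptyset,\emptyset)\ge2^{-k^2}/4\ge e^{-\epsilon n}$. By maximality,
$$\ln\Phi\ge\ell|R|-2\epsilon n.$$
Together with (4), this implies $|R|\le3\epsilon k$ and $\Pr[\text{accept}]\ge e^{-6\epsilon n}$. By Lemma 9, more than $4\epsilon k^2$ pairs fail to be both live and switched. At most $3\epsilon k^2$ of them meet $R$, and the rest are free.

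Now consider removing $y$. For each $x\notin R\cup\{y\}$, this replaces $p_x$ by its average over $G_{xy}$. When $G_{xy}$ has its original law, $\Pr[u_{xy}\le t]\le t$ for all $t\geq 0$, so $\mathbf E\,u_{xy}^{-1/2}\le2$. By Hölder's inequality,
$$\mathbf E_{G_{xy}}\big[p_x^{1-\xi}u_{xy}^{-\xi/2}\big]\le2^\xi\big(\mathbf E_{G_{xy}}p_x\big)^{1-\xi}.\tag{6}$$

Insert the factor $\prod_xu_{xy}^{-\xi/2}$ into (3). Bound $p_y$ by $1$, which is at most $2^b$ times its value after removal. Relax acceptance by ignoring the pairs that contain $y$. The independent sets $G_{xy}$ now occur in separate factors, so (6) applies to each of them:
$$\Phi\cdot\mathbf E_{P_a}\prod_xu_{xy}^{-\xi/2}\le2^{b+k}\,\Phi_a(R\cup\{y\},S)\le2^{b+k}e^\ell\,\Phi.$$
The last step uses maximality. Since $k\le\ell\le b$, Jensen's inequality bounds the sum in the lemma by $O(b/\xi)=O(kb^2/n)$. ◀

**Views.** From now on, draw $a$ from $\pi$ conditioned on $\mathcal A$, take its maximizer $(R,S)$, and draw $(\omega,\Pi)\sim P_a$. Independently, draw uniform machines $x$ and $y$.

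The *view* $W_x$ consists of the labels $a_{V_x}$, the string $\Pi_x$, the clique edges and marks incident to $V_x$, and the pairs of $S$ that contain $x$. Let $Z_0$ consist of $R$ and the labels on the removed machines. For a live pair, $(W_x,Z_0)$ determines the whole function $G'\mapsto p_x(G')$.

Views are not independent, but they are close enough to independent for Lemma 6 to be useful.

▶ **Lemma 11.** *Let $q\in\{\lambda,\lambda^*\}$ and $|\theta|\le2$. For each ordered live pair $(x,y)$, let $f$ and $g$ be $q$-normalized functions on the subsets of $M_{xy}$, determined by $(W_x,Z_0)$ and $(W_y,Z_0)$ respectively. Then*
$$\mathbf E\big[\mathbf 1_{\rm live}\ln^+|\langle f,g\rangle_{q,\theta}|\big]=O\big(\sigma\sqrt{d/\log n}\big).$$

**Proof.** We first bound the entropy of a view. Under $P_a$, the density of $\omega$ relative to its law in the perturbed execution is at most $2^{\xi kb}/\Phi\le e^{3\epsilon n}$. Under the latter law, given the values $\theta$, base edges are present independently with probability at most $2\lambda$. The number $X$ of present edges therefore satisfies
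$$\mathbf E_{P_a}X\le\ln\mathbf E_{P_a}e^X\le3\epsilon n+(e-1)\,2\lambda nD=O(nd).$$
Marks can be listed with $O(\log n)$ bits per present edge, and the rest of a view takes $O(\ell d)$ bits. Hence the average of $H(W_x)$ over $x$ is at most some $h=O(\ell k^{1/4})$.

Let $J=\lceil\sqrt k\rceil$, and draw independent uniform machines $y_1,\dots,y_J$. By the chain rule,
$$\sum_{j\le J}\mathbf I[W_x:W_{y_j}\mid Z_0,W_{y_1},\dots,W_{y_{j-1}}]\le H(W_x).$$
So for some $j$, the variable $Z=(Z_0,W_{y_1},\dots,W_{y_{j-1}})$ satisfies $\mathbf I[W_x:W_y\mid Z]\le h/J$ on average over all the indices.

Conditioning on $Z$ has little effect on the labels of a typical machine outside $R$. Let $\mathrm{KL}$ denote relative entropy, and put $Y=(R,W_{y_1},\dots,W_{y_{j-1}})$. Since $\pi$ is a product law, the chain rule gives
$$\mathbf E\sum_{x\notin R}\mathrm{KL}(a_{V_x}\mid Z\,\|\,\pi)\le\mathbf E\,\mathrm{KL}(a\mid Y\,\|\,\pi)\le\ln4+H(Y).$$
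On average over the indices, the right side is at most $\ln4+k+Jh$.

For a value $z$ of $Z$ and a pair that is live under $z$, let $K_{xy}(z)$ be the sum of three terms: the mutual information of $W_x$ and $W_y$, and the relative entropies of $a_{V_x}$ and of $a_{V_y}$ with respect to $\pi$, all given $Z=z$. By the preceding bounds, we can fix $y_1,\dots,y_{j-1}$ so that
$$\mathbf E[\mathbf 1_{\rm live}K_{xy}(Z)]=O(\ell k^{-1/4}).$$

Given $z$, define a reference law in which the two views are independent. On each side, draw the labels from $\pi$, and then draw the view from its true law given these labels and $z$. If the labels are impossible given $z$, use a dummy view and the zero function. The relative entropy of the true joint law with respect to this reference law is exactly $K_{xy}(z)$.

Lemma 6 applies to the reference law. Let $s$ be even with $sq=\Theta(k^{-1/8})$. Apply the inequality $\mathbf E_P\ln F\le\mathrm{KL}(P\|Q)+\ln\mathbf E_QF$ to $F=1+|\langle f,g\rangle_{q,\theta}|^s$, and average. Since $|M_{xy}|\le2\ell$, we obtain
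$$s\,\mathbf E\big[\mathbf 1_{\rm live}\ln^+|\langle f,g\rangle_{q,\theta}|\big]=O(\ell k^{-1/4}+1+s^2q^2\ell)=O(\ell k^{-1/4}).$$
Dividing by $s$ gives $O(\lambda\ell k^{-1/8})=O(\sigma\sqrt{d/\log n})$. ◀

**Proof of Theorem 5.** Put $\Lambda_0=b^2/n+\sigma\sqrt{d/\log n}$.

*Step 1: $p_x$ is usually not much larger than $m_{xy}$.* Let $\mathcal E=\{G':p_x(G')\ge p_x(G_{xy})\}$. By Markov's inequality, $p_x(G_{xy})/m_{xy}\le1/\mu^*(\mathcal E)$. The function $f_0=\mu^*(\mathcal E)^{-1/4}\mathbf 1_{\mathcal E}$ is $\lambda^*$-normalized and is determined by $(W_x,Z_0)$. For a free pair,
$$\langle f_0,1\rangle_{\lambda^*,\theta^*}=u_{xy}\,\mu^*(\mathcal E)^{-1/4}.$$
It follows that
$$\ln^+\frac{p_x(G_{xy})}{m_{xy}}\le4\ln^+\langle f_0,1\rangle_{\lambda^*,\theta^*}+4\ln\frac1{u_{xy}}.$$
Let $Y_1$ be the left side plus the same expression with $x$ and $y$ exchanged. Lemmas 10 and 11 give $\mathbf E[\mathbf 1_{\rm free}Y_1]=O(\Lambda_0)$.

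*Step 2: choose a pair.* Let $\Lambda=C\Lambda_0$ for a large constant $C$. Let $E_0$ be the set of decoys in $M_{xy}$, and define
$$f(E)=\min\Big\{e^\Lambda,\big(p_x(E\cup E_0)/m_{xy}\big)^{1-\xi}\Big\}.$$
Define $g$ in the same way for $y$, and let $N(\theta)=\langle f,g\rangle_{\lambda,\theta}$. By (2), both functions take values in $[1/2,e^\Lambda]$. Put
$$Y_2=\int\ln^+|e^{-2\Lambda}N|\,d\nu'.$$
Lemma 11, applied to $e^{-\Lambda}f$ and $e^{-\Lambda}g$, gives $\mathbf E[\mathbf 1_{\rm free}Y_2]=O(\Lambda_0)$, with a constant independent of $C$.

By Lemma 10, the pair is free with probability at least $\epsilon$. For large enough $C$, Markov's inequality therefore yields a labeling $a$ and a free pair $\{x,y\}$ with
$$P_a[Y_1\le\Lambda\text{ and }Y_2\le\Lambda]\ge1/2.\tag{7}$$

*Step 3: switch that pair.* A *context* $\psi$ specifies $\Pi$ and all marks except the noise marks on $M_{xy}$. It determines acceptance, $m_{xy}$, $m_{yx}$, $N$ and $Y_2$. Contexts with $m_{xy}m_{yx}=0$ contribute nothing to (3), and we omit them. Grouping (3) by contexts gives
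$$\Phi=\sum_\psi w_\psi\;\mathbf E_{E\sim\mu_{\lambda,1}}\left(\frac{p_x(E\cup E_0)\,p_y(E\cup E_0)}{m_{xy}\,m_{yx}}\right)^{1-\xi}\tag{8}$$
for some weights $w_\psi\ge0$. Switching a live pair changes none of the functions $p_z$. It only replaces the law of $E$ in (8) by $\int\mu_{\lambda,\theta}\,d\nu(\theta)$. With $\bar N=\int N\,d\nu$, maximality in (5) thus gives
$$\sum_\psi w_\psi\bar N\le\Phi_a(R,S\cup\{\{x,y\}\})\le e^{-\epsilon\sigma}\Phi.$$

Call a context *good* if $Y_2\le\Lambda$. In a good context, $\int\ln|N|\,d\nu'\le3\Lambda$. Since $\bar N\ge1/4$, Lemma 7 and Jensen's inequality give
$$\ln N(1)\le(1-\rho)\ln\bar N+3\rho\Lambda\le\ln\bar N+\rho(3\Lambda+2).$$
When $Y_1\le\Lambda$, the truncation in $f$ and $g$ has no effect at the actual noise marks. By (7) and (8),
$$\frac\Phi2\le\sum_{\psi\text{ good}}w_\psi N(1)\le e^{\rho(3\Lambda+2)-\epsilon\sigma}\,\Phi.$$

Since $\rho=O(1/\sqrt d)$ and $\sigma\to\infty$, this forces $\Lambda_0=\Omega(\sigma\sqrt d)$. The second term of $\Lambda_0$ is $o(\sigma\sqrt d)$, so $b^2/n=\Omega(\sigma\sqrt d)$. That is, $b=\Omega(\ell d^{1/4})$. Finally, $b=O(\ell+kBT)$ and $d\to\infty$, so $T=\Omega(nd^{1/4}/(Bk^2))$. Substituting the value of $d$ proves the theorem. ◀

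# 3 Future Work

Three questions remain.

1. What is the true exponent of $k$ for MIS? For $k=n^\delta$ with constant $0<\delta<1/2$, it lies between $1+\eta$ and $31/16$.
2. Can $\eta$ be made independent of $\delta$? The dependence enters only through Lemma 3.
3. Does the lower bound extend to maximal matching?

# References

1. J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.
2. S. Assadi, G. Kol, R. Oshman. Lower bounds for distributed sketching of maximal matchings and maximal independent sets. PODC 2020.
3. S. Assadi, G. Kol, Z. Zhang. Rounds vs communication tradeoffs for maximal independent sets. FOCS 2022.
4. A. Beimel, Y. Ishai, T. Malkin. Reducing the servers' computation in private information retrieval: PIR with preprocessing. CRYPTO 2000.
5. V. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
6. Z. Dvir, A. Liu. Fourier and circulant matrices are not rigid. Theory of Computing, 2020.
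7. M. Halldórsson, A. Janfaza. Fast distributed $(\Delta+1)$-coloring with near-linear total communication. arXiv:2612.37184.
8. P. Jeavons, A. Scott, L. Xu. Feedback from nature: simple randomised distributed algorithms for maximal independent set selection and greedy colouring. Distributed Computing, 2016.
9. H. Klauck, D. Nanongkai, G. Pandurangan, P. Robinson. Distributed computation of large-scale graph problems. SODA 2015.
10. D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Mathematics, 1982.
11. C. Konrad, S. Pemmaraju, T. Riaz, P. Robinson. The complexity of symmetry breaking in massive graphs. DISC 2019; arXiv:2105.01833.
12. C. Konrad, P. Robinson, V. Zamaraev. Robust lower bounds for graph problems in the blackboard model of communication. arXiv:2103.07027.
13. C. Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC 2013.
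14. S. Pai, G. Pandurangan, S. Pemmaraju, P. Robinson. Can we break symmetry with $o(m)$ communication? PODC 2021.
15. G. Pandurangan, P. Robinson, M. Scquizzato. Fast distributed algorithms for connectivity and MST in large graphs. SPAA 2016.
16. P. Pudlák, V. Rödl, J. Sgall. Boolean circuits, tensor ranks, and communication complexity. SIAM J. Comput., 1997.
17. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
18. A. Razborov. Quantum communication complexity of symmetric predicates. Izvestiya: Mathematics, 2003.
19. A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
20. L. Valiant. Why is Boolean complexity theory difficult? In *Boolean Function Complexity*, 1992.
21. D. Woodruff, S. Yekhanin. A geometric approach to information-theoretic private information retrieval. CCC 2005.
22. M. Ye, A. Barg. Explicit constructions of high-rate MDS array codes with optimal repair bandwidth. IEEE Trans. Inf. Theory, 2017.

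# A Proofs from Section 2.2

**Proof of Lemma 6.** Let half of $\theta_1,\dots,\theta_s$ equal $\theta$, and let the other half equal $\bar\theta$. Draw independent $E_1,\dots,E_s\sim\mu_{q,0}$. For each $e\in M$, define a kernel on pairs of labels by
$$K_e(\alpha,\beta)=\prod_{i:\,e\in E_i}(1-\theta_i\alpha\beta)\prod_{i:\,e\notin E_i}\Big(1+\frac{q\,\theta_i\alpha\beta}{1-q}\Big).$$
For fixed $E_1,\dots,E_s$, let $F$ be the conditional expectation of $\prod_if(E_i)$ given the labels of the matched vertices of $U$. Define $G$ in the same way from $g$ and $U'$. Expanding the power and using independence gives
$$\mathbf E|\langle f,g\rangle_{q,\theta}|^s=\mathbf E_{E_1,\dots,E_s}\mathbf E_a\Big[FG\prod_{uv\in M}K_{uv}(a_u,a_v)\Big]\le\mathbf E\Big[\|F\|_2\|G\|_2\prod_e\|K_e\|\Big].$$
Here $\|K_e\|$ is the operator norm on $L^2(\pi)$. The inequality holds because $M$ is a matching, so the product of the kernels is a tensor product.

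Jensen's inequality and normalization give $\mathbf E\|F\|_2^4\le1$ and $\mathbf E\|G\|_2^4\le1$. The kernels are independent, so Hölder's inequality bounds the right side by $\prod_e(\mathbf E\|K_e\|^2)^{1/2}$.

In the orthonormal basis $\{1,\sqrt3\,\alpha\}$, the kernel $1+t\alpha\beta$ is the matrix $\operatorname{diag}(1,t/3)$. Its norm is $1$ when $|t|\le3$. Also, the norm of any kernel is at most its largest absolute value.

Put $\zeta=sq$. The second product in $K_e$ equals $1+t\alpha\beta+O(\zeta^2)$ for some $t$ with $|t|\le3\zeta$. Suppose that $e$ lies in exactly $j$ of the sets $E_i$, which has probability at most $\zeta^j/j!$. Then $\|K_e\|$ is at most $1+O(\zeta^2)$ for $j=0$, at most $1+O(\zeta)$ for $j=1$, and $O(3^j)$ for $j\ge2$. Hence $\mathbf E\|K_e\|^2\le1+O(\zeta^2)$, and the lemma follows. ◀

**Proof of Lemma 7.** The function $z\mapsto\ln|N(1-\tau-z^2)|$ is subharmonic, and it equals $\ln|N(1)|$ at $z_0=i\sqrt\tau$. This value is at most the average over the boundary of the half-disk $\{|z|<1/2,\ \operatorname{Im}z>0\}$, with respect to harmonic measure from $z_0$. The arc has harmonic measure
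$$\rho=\tfrac4\pi\arctan(2\sqrt\tau)=O(1/\sqrt d).$$
The map $z\mapsto1-\tau-z^2$ sends the diameter into $[0,1-\tau]$ and the arc into $\{|\theta|\le2\}$. Let $\nu$ and $\nu'$ be the images of the normalized harmonic measures on these two parts. ◀

**Proof of Lemma 8.** Chernoff bounds give item 1 with probability $1-o(1)$. With a union bound over vertex sets, they also show that, with probability $1-o(1)$, every set of at least $n/20$ vertices spans at least $nD/1000$ base edges. A given base edge fails to be clean with probability at most $1/k+2D/k\le3\cdot10^{-5}$. By Markov's inequality, at most $nD/2000$ base edges fail to be clean, except with probability $0.03$. This gives item 2.

Next, the following two events have probability $1-o(1)$.

- Every vertex has at most $2d$ present edges. Given the labels, its expected number is at most $1+4d/3$, and $d\ge\log^2n$.
- At least $0.09n$ positive vertices have no incident decoy. The decoys form a graph $G(n,1/n)$ that is independent of the labels, so the number of these vertices is concentrated around $n/(4e)$.

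On these events, an MIS contains at most $n/(100d)+1$ negative vertices, one per clique. They have at most $0.03n$ positive neighbors. There is no noise between positive vertices, so a positive vertex without decoys has only negative neighbors. Every MIS therefore has at least $0.06n$ vertices. Being independent, it spans no decoy.

So items 1 and 2 and the output event in item 3 hold together with probability at least $2/3-0.03-o(1)\ge1/2$. By averaging, we can fix the coins, partition and base graph so that items 1 and 2 hold and the output event has probability at least $1/2$. Averaging over the labels gives $\mathcal A$. ◀

**Proof of Lemma 9.** Condition on the values $\theta$ of the switched pairs. Call an edge *usable* if it lies in the matching of a live, switched pair. Each matching has at most $2\ell$ edges. By Lemma 8, each set $I$ of at least $n/20$ vertices therefore spans at least $nD/2000-8\epsilon nk\ge nD/4000$ usable edges.

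A usable edge $e$ is present with some probability $r_e\ge\lambda\tau=64000/D$. Define
$$X_I=\sum_{e\subseteq I\text{ usable}}\frac{\mathbf 1_{e\text{ present}}}{Dr_e}.$$
The summands are independent and lie in $[0,1/64000]$, and $\mathbf EX_I\ge n/4000$. A Chernoff bound gives $\Pr[X_I<n/8000]\le e^{-2n}$. Hence, except with probability $2^ne^{-2n}$, every such $I$ has $X_I\ge n/8000$.

The perturbed execution depends on $\omega$ only through the set of present edges. Given this set and the transcript, each present usable edge is a decoy independently with probability $1/(Dr_e)$. The output $I$ therefore avoids all usable decoys with probability at most $e^{-X_I}$. In total, the acceptance probability is at most $2^ne^{-2n}+e^{-n/8000}\le2e^{-n/8000}$. ◀
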